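# Repeated Densities That 2K Observations Cannot Identify: A Complete List

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Practical Considerations
2. Notation and Assumptions
3. Some Lemmas and Proofs
4. Shape of the Sufficient Statistics and Component Scores
5. Results Related to Identifiability

## 1 Practical Considerations

Qiu, Dai, and Zhu (2022) learn an exponential family from $n$ training subpopulations by applying functional principal component analysis to pre-smoothed log-densities. Their theory lets the smallest training sample size $m$ diverge, even when the family is exactly $K$-dimensional, and their medical application uses the cutoff $m=75$. If $m$ stays bounded, even infinitely many subpopulations reveal only the joint density of $m$ observations.

Their Proposition S4.1 identifies the parameter within a given family. We ask about the family itself: *which random densities from a $K$-dimensional exponential family generate the same data as a random density from another such family?* The base density, the sufficient statistics, and the distribution of the component scores are all unknown.

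### 1.1 The Critical Sample Size

A dimension count rules out any confusion when $m>2K$. We answer the question completely at $m=2K$ (Theorem 5.1). Identification fails for exactly six explicit types of random density when $K=1$, and for exactly seven when $K\ge2$. This has the following consequences.

- With one component, pairs of observations identify the random density if and only if its score distribution, suitably tilted, is not in one of the six quadratic-variance families of Morris (1982).
- If the scores are bounded, as Qiu, Dai, and Zhu assume, $2K$ observations suffice except for one explicit class of finitely supported laws.
- If the scores are Gaussian, or if they have a Lebesgue density and $K\ge3$, then $2K$ observations always suffice.

Sample sizes below $2K$ and rates of convergence are not treated.

### 1.2 Earlier Work

The closest result is Theorem 2 of Sahani (2026), which treats a version of our equation (3.1). It proves uniqueness from three or more observations, each of whose statistics ranges over an open set. For $K=1$ we settle the exchangeable two-observation case. For $K\ge2$ our statistics trace only a curve, and the $2K$ observations supply just two blocks with open range.

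Vandermeulen and Scott (2019) show that mixtures of $K+1$ distributions are identified by $2K+1$ observations, and not always by $2K$. Their counterexample, with components on a line segment, corresponds to the case $\rho=1$ of our first type. Newman (2026) allows competitors of arbitrary dimension. He obtains uniqueness from three or four observations under localization or completeness conditions, and shows that pairs never suffice for his nondegenerate one-parameter exponential mixtures. None of these works classifies the failures at the critical size.

Our seven score distributions are known. They are those among the $2K+4$ simple quadratic types of Casalis (1996) that have at most one normal coordinate. What is new is that they, paired with particular statistics, are the only obstructions to identification.

## 2 Notation and Assumptions

Let $\mathcal T$ be a compact interval, $K\ge1$, and $m=2K$. Consider a random density
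$$p(x)=\exp\{\mu(x)+\theta^\top\varphi(x)-B(\theta)\},\qquad x\in\mathcal T,\quad\theta\sim\Pi,$$
where $B$ is the normalizing function. Given $p$, the observations in a subpopulation are i.i.d. from $p$.

### 2.1 List of Assumptions

**(R1)** The functions $\mu,\varphi_1,\dots,\varphi_K$ are nonrandom and $C^1$, and $1,\varphi_1,\dots,\varphi_K$ are linearly independent.

**(R2)** The law $\Pi$ is not carried by an affine hyperplane of $\mathbb R^K$.

**(R3)** $E\|p\|_\infty^m<\infty$.

We then say that $p$ has *rank* $K$; a nonrandom density has rank $0$. When $\theta$ has finite variance, this is the rank of the covariance operator of the centered log-density $\psi p$. Condition (R3) follows from $E|\theta|^m<\infty$, because $\log p$ is Lipschitz with constant $O(1+|\theta|)$, so that $\|p\|_\infty=O(1+|\theta|)$.

As in Holland (1990), the joint density of $m$ observations can be written with a Laplace transform:
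$$q(x_1,\dots,x_m)=e^{\sum_i\mu(x_i)}L\Big(\sum_i\varphi(x_i)\Big),\qquad L(t)=\int e^{\theta^\top t}\,\nu(d\theta),\tag{2.1}$$
where $\nu(d\theta)=e^{-mB(\theta)}\Pi(d\theta)$ is the *tilted score distribution*. By (R3), $q$ is finite and continuous. An *alias* of $p$ is a random density of rank at most $K$ with the same $q$ but a different law.

We use standard facts about $\Lambda=\log L$ (Brown 1986). Its domain is convex, and it is continuous along segments in the domain. In the interior it is analytic with positive definite Hessian $\Lambda''$. Its values on any open subset of the domain determine $\nu$.

The same $p$ has many *representations*. We may apply an invertible affine map to $\varphi$, with the matching change in the argument of $\Lambda$. We may also add any affine function to $\Lambda$, adjusting $\mu$.

Conversely, suppose that a probability density has the form (2.1), that (R1) holds, that $\nu$ is a positive measure not carried by a hyperplane, and that $L$ is finite on an open set containing all the sums. Then $\Pi=e^{mB}\nu$ is a probability measure and defines a random density of rank $K$ with this $q$. Here (R3) holds because $m\varphi(\mathcal T)$ lies in a polytope with vertices in the domain of $L$.

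### 2.2 List of Exceptional Families

Let $u:\mathcal T\to\mathbb R$ be nonconstant and $C^1$, and write
$$y_j=\log|u-z_j|,\qquad y_j^\circ=\log|\sin(u-z_j)|,\qquad W_k=\sum_{j=1}^k w_je^{t_j}.$$
Here $w_j>0$ for $j\ge1$. The real numbers $z_j$ are distinct (modulo $\pi$ in row 4), and the logarithms used must be finite on $\mathcal T$. We call $p$ *exceptional* if, in some representation, $(\varphi,L)$ appears in the following table. There is no further restriction on $\mu$.

| Row | Type | $\varphi$ | $L(t)$ |
|---|---|---|---|
| 1 | multinomial | $(y_1,\dots,y_K)$ | $(1+W_K)^\rho$ |
| 2 | negative multinomial | $(y_1,\dots,y_K)$ | $(1-W_K)^\rho$ |
| 3 | gamma | $(y_1,\dots,y_{K-1},u)$ | $(t_K-W_{K-1})^\rho$ |
| 4 | hyperbolic | $(y^\circ_1,\dots,y^\circ_{K-1},u)$ | $(\cos t_K-W_{K-1})^\rho$ |
| 5 | normal–gamma, $K\ge2$ | $(y_1,\dots,y_{K-2},u,u^2)$ | $(w_0+t_K-t_{K-1}^2-W_{K-2})^\rho$ |
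| 6 | Poisson | $(y_1,\dots,y_K)$ | $\exp(W_K)$ |
| 7 | Poisson–normal | $(y_1,\dots,y_{K-1},u)$ | $\exp(t_K^2/2+W_{K-1})$ |

The exponent $\rho$ is a positive integer in row 1 and a negative real number in rows 2–5, and $w_0\in\mathbb R$. In rows 1–5 we write $L=b^\rho$ and call $b$ the *base*. The domain is the open set $\{b>0\}$, with $|t_K|<\pi/2$ in row 4.

Every entry is the Laplace transform of a positive measure not carried by a hyperplane. This is immediate in rows 1, 6, and 7. In rows 2–5, the binomial series expresses $(g-W)^\rho$ as a positive combination of the functions $W^kg^{\rho-k}$, $k\ge0$. For $\beta>0$, the function $g^{-\beta}$ is a Laplace transform by Morris (1982) in row 4, and by $g^{-\beta}\propto\int_0^\infty s^{\beta-1}e^{-sg}\,ds$ in rows 3 and 5. Since $L$ blows up at the boundary of the stated domain, the transform is infinite outside it.

**Example 2.1.** On $\mathcal T=[1,2]$, let $q(x,y)\propto e^{xy}$. With $Z$ standard normal,
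$$e^{xy}=e^{-x^2/2}e^{-y^2/2}\,Ee^{Z(x+y)}=\sum_{k\ge0}\frac{x^ky^k}{k!}.$$
Thus pairs cannot distinguish truncated normal densities with a continuously distributed location (row 7) from power densities proportional to $x^k$ with a random integer exponent (row 6).

The argument runs as follows. Section 3 shows that the existence of an alias forces analyticity on some interval. Section 4 shows that the statistics are then integrals of rational functions of a single variable, and solves for $L$. Section 5 constructs aliases for every row.

## 3 Some Lemmas and Proofs

In Sections 3.1, 3.2, and 4, $\tilde p$ is an alias of $p$ of rank $J\le K$, and tildes mark its ingredients. Put $a=\tilde\mu-\mu$ and $\gamma=(\varphi,\tilde\varphi,a)$. For a tuple $(x_1,\dots,x_m)$, let $t=\sum_i\varphi(x_i)$ and $\tilde t=\sum_i\tilde\varphi(x_i)$. Then
$$\Lambda(t)-\tilde\Lambda(\tilde t)=\sum_i a(x_i).\tag{3.1}$$
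In other words, $\Gamma(t,\tilde t,s)=\Lambda(t)-\tilde\Lambda(\tilde t)-s$ vanishes at every sum $\sum_i\gamma(x_i)$.

Suppose that the vectors $\varphi'(x_i)$ span $\mathbb R^K$ and the vectors $\tilde\varphi'(x_i)$ span $\mathbb R^J$, using only the $x_i$ interior to $\mathcal T$. Then $t$ and $\tilde t$ are interior to the domains of $\Lambda$ and $\tilde\Lambda$. Differentiating (3.1) gives
$$\omega^\top\gamma'(x_i)=0,\qquad\omega=(\xi,-\eta,-1),\quad\xi=\nabla\Lambda(t),\quad\eta=\nabla\tilde\Lambda(\tilde t).\tag{3.2}$$

### 3.1 Nondegeneracy

**Lemma 3.1.** *We have $J=K$. On every interval where $\gamma$ is nonconstant, the values of $\gamma'$ span $\mathbb R^{m+1}$.*

*Proof.* Let $V$ be the span of $\gamma'(\mathcal T)$, and suppose $\dim V\le m$. Near an interior tuple whose vectors $\gamma'(x_i)$ span $V$, the sums fill a relatively open subset of a translate of $V$. Differentiating $\Gamma$ once and twice along $(v,\tilde v,s)\in V$ yields
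$$s=\xi^\top v-\eta^\top\tilde v,\qquad v^\top\Lambda''v=\tilde v^\top\tilde\Lambda''\tilde v.$$
Hence the projections of $V$ to $\mathbb R^K$ and $\mathbb R^J$ are injective. They are onto by (R1). So $\tilde\varphi$ is an invertible affine function of $\varphi$, and $a$ is affine in $\varphi$. In a suitable representation, $\tilde\varphi=\varphi$ and $\tilde\mu=\mu$. Then $L=\tilde L$ on an open set, and $p,\tilde p$ have the same law, a contradiction. Therefore $m+1\le\dim V\le K+J+1$, so $J=K$ and $V=\mathbb R^{m+1}$.

Call an interior tuple *regular* if the vectors $(\varphi',\tilde\varphi')(x_i)$ form a basis of $\mathbb R^m$. Near a regular tuple, both $(t,\tilde t)$ and $(\xi,\eta)$ are $C^1$ coordinate systems.

Suppose that, on an open interval $I$, the values of $\gamma'$ span a space $V_I$ of dimension $d$ with $1\le d\le m$. The sums over $I^m$ contain a relatively open subset of a translate of $V_I$, and they lie in the graph $\{\Gamma=0\}$. Thus $(0,0,1)\notin V_I$. We can therefore choose $x_1,\dots,x_d\in I$ whose vectors $\gamma'(x_i)$ span $V_I$, and complete them to a regular tuple.

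By (3.2), $\omega\perp V_I$ for all nearby tuples. These $\omega$ fill an open subset of the hyperplane with last coordinate $-1$, so they span $\mathbb R^{m+1}$. This contradicts $d\ge1$. □

The first paragraph of the proof is also the dimension count that excludes aliases for sample sizes above $2K$.

### 3.2 Analyticity

Recall that $k$ functions form a *Chebyshev system* if each nontrivial linear combination has fewer than $k$ zeros.

**Lemma 3.2.** *There is an open interval $I\subset\mathcal T$ with a $C^1$ coordinate in which $\gamma$ is analytic. It can be chosen so that the components of each of $\varphi'$, $\tilde\varphi'$, and $(\varphi',\tilde\varphi')$ form Chebyshev systems on $I$. In particular, any $m$ distinct points of $I$ form a regular tuple.*

*Proof.* Take a regular tuple, fix $x_1$, and vary the other points. Then $\omega$ traces an $(m-1)$-dimensional $C^1$ submanifold of an affine hyperplane that misses the origin. It therefore takes $m$ linearly independent values.

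For the corresponding $m$ choices of $(x_2,\dots,x_m)$, consider the functions $\Gamma(\,\cdot+\sum_{i\ge2}\gamma(x_i))$. They are analytic near $\gamma(x_1)$, have independent gradients there, and vanish along $\gamma$. Their common zero set is locally an analytic curve. Since $\gamma'(x_1)\ne0$, an analytic parameter of this curve is a $C^1$ coordinate near $x_1$.

By Lemma 3.1, each of the three systems is linearly independent there, so its Wronskian is not identically zero. Take $I$ to be a small neighborhood of a point where all three Wronskians are nonzero. □

### 3.3 Normal Forms

Let $\mathrm{Pol}_d$ denote the real polynomials in $z$ of degree at most $d$, regarded as binary forms of degree $d$. A member of degree $d-k$ thus has a root of multiplicity $k$ at $\infty$, and real Möbius maps act on $\mathrm{Pol}_d$.

Let $0\ne A\in\mathrm{Pol}_{K+1}$, and let $u:\mathcal T\to\mathbb R\cup\{\infty\}$ be a nonconstant $C^1$ map avoiding the roots of $A$. We say that $(u,A)$ *generates* $\varphi$ if $d\varphi_1,\dots,d\varphi_K$ is a basis of
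$$\{f(u)\,du/A(u):f\in\mathrm{Pol}_{K-1}\}.\tag{3.3}$$
These differentials are regular away from the roots of $A$, and the notion is invariant under Möbius changes of $u$.

By partial fractions, the statistics in the table are generated by polynomials with simple roots $z_j$ and a root at $\infty$. The latter has multiplicity one in rows 1, 2, and 6, two in rows 3 and 7, and three in row 5. In row 4 the generating map is $\tan u$, and the roots are $\tan z_j$ and $\pm\mathrm i$.

Choose nonzero $\lambda_x\in\mathrm{Pol}_1$ with root $u(x)$, depending on $x$ in a $C^1$ way, and set $P=\prod_i\lambda_{x_i}$. If $u$ is finite, we may take $\lambda_x=z-u(x)$. For functions on $\mathcal T^m$, write $F\simeq\tilde F$ if $F=\tilde F\prod_ih(x_i)$ for a positive $C^1$ function $h$. Since $m$ is even, another choice of $\lambda$ changes $P$ only by such a factor.

**Lemma 3.3.** *Let $\ell$ be a linear functional on $\mathrm{Pol}_m$ that vanishes on $A\,\mathrm{Pol}_{K-1}$ and satisfies $\ell(P)>0$ for all tuples. Define $H(f)=\ell(f^2)$ for $f\in\mathrm{Pol}_K$.*

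*(i) If $H$ is positive definite, then $(u,A)$ generates statistics $\varphi$ of row 1, and $\ell(P)\simeq b(\sum_i\varphi(x_i))$ for a base $b$ of that row.*

*(ii) If $H$ has signature $(1,K)$, the same holds for one of rows 2–5, with all sums in the domain of that row.*

*Conversely, each exceptional $p$ of row 1 arises as in (i), and each one of rows 2–5 arises as in (ii), with a finite generating map.*

*Proof.* The value $\ell(F)$ depends only on the Taylor coefficients of $F$ at the roots of $A$, of order less than the multiplicity. At $\infty$ these are the top coefficients. By Hermite interpolation, $H$ is an orthogonal sum of blocks, one for each real root or conjugate pair. Each block is nondegenerate.

A real root of multiplicity $k$ gives a block on $\mathbb R[\epsilon]/(\epsilon^k)$. The ideal generated by $\epsilon^{\lceil k/2\rceil}$ is totally isotropic, so both indices of the signature are at least $\lfloor k/2\rfloor$. A conjugate pair of multiplicity $k$ gives a block on $\mathbb C[\epsilon]/(\epsilon^k)$. Multiplication by $\mathrm i$ reverses its sign, so its signature is $(k,k)$. In particular, only simple real roots give definite blocks.

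In case (i), all roots are therefore simple and real, with positive weights; call any one of them special. In case (ii), exactly one block has a positive direction; call it special. It comes from a real root of multiplicity $k\le3$ or from a simple conjugate pair. The other roots are simple and real, with negative weights.

If the special root is real, move it to $\infty$ and take $P=\prod_i(z-u_i)$, where $u_i=u(x_i)$. At each other root, $P(z_j)=\exp\sum_iy_j(x_i)$. The special block contributes to $\ell(P)$ the first $k$ terms of
$$c_0+c_1\sum_iu_i+c_2\Big\{\sum_iu_i^2-\Big(\sum_iu_i\Big)^2\Big\}.$$
Writing $f_j$ for the coefficients of $f$, it contributes to $H$ the first $k$ terms of
$$c_0f_K^2-2c_1f_Kf_{K-1}-2c_2(2f_Kf_{K-2}+f_{K-1}^2).$$
This has signature $(1,k-1)$ exactly when $c_0>0$ for $k=1$, when $c_1\ne0$ for $k=2$, and when $c_2>0$ for $k=3$. An affine change of $u$ makes $(c_0,c_1)=(0,1)$ when $k=2$, and removes $c_1$ when $k=3$. After a positive rescaling, we obtain rows 1, 2, 3, and 5.

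If the special block is a conjugate pair, move it to $\pm\mathrm i$. Write the generating map as $\tan u$ and take $\lambda=z\cos u-\sin u$. Since $\lambda(\mathrm i)=\mathrm ie^{\mathrm iu}$, the pair contributes a positive multiple of $\cos(\sum_iu_i+c)$. A real root $\tan z_j$ contributes a negative multiple of $\prod_i\sin(u_i-z_j)=\exp\sum_iy_j^\circ(x_i)$. The cosine is thus positive for all tuples, so a shift of $u$ gives $c=0$ and $|\sum_iu_i|<\pi/2$. This is row 4.

The same formulas, read backwards, give the converse. In row 4, $\tan u$ is finite because $|mu|<\pi/2$. □

## 4 Shape of the Sufficient Statistics and Component Scores

### 4.1 One Component

For $K=1$, the variance function $V$ of $\nu$ is defined by $V(\Lambda')=\Lambda''$. Morris (1982) proves that $V$ is a polynomial of degree at most two if and only if $\nu$ generates an affine image of a binomial, negative binomial, gamma, generalized hyperbolic secant, Poisson, or normal family. These are rows 1–4, 6, and 7. For $K=1$ the table places no restriction on the shape of $\varphi$, since one may take $u=\varphi$ or $u=e^\varphi$.

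**Proposition 4.1.** *If $K=1$ and $p$ has an alias, then $p$ is exceptional.*

*Proof.* On the interval of Lemma 3.2, the mixed derivative of (3.1) is
$$\varphi'(x_1)\varphi'(x_2)\Lambda''(t)=\tilde\varphi'(x_1)\tilde\varphi'(x_2)\tilde\Lambda''(\tilde t).$$
Take logarithms of absolute values, apply $\partial_1\partial_2$, and divide by this identity. The result is
$$\frac{(\log\Lambda'')''}{\Lambda''}(t)=\frac{(\log\tilde\Lambda'')''}{\tilde\Lambda''}(\tilde t).$$
Near a regular pair, $t$ and $\tilde t$ are independent coordinates, so both sides are constant. The left side equals $V''(\Lambda'(t))$. By analyticity, $V$ is a polynomial of degree at most two. □

### 4.2 Sufficient Statistics

For the rest of Section 4, let $K\ge2$, and identify $\xi\in\mathbb R^K$ with $\sum_k\xi_kz^{k-1}\in\mathrm{Pol}_{K-1}$.

The next proof starts from two decompositions of one Hessian into a diagonal matrix plus a matrix of rank $K$, as in factor analysis (Anderson and Rubin 1956). Its first two steps adapt Gale duality and Castelnuovo's lemma on rational normal curves (see Eisenbud and Popescu 2000).

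**Lemma 4.2.** *After shrinking $I$ and changing $\varphi,\tilde\varphi$ linearly, there are a coordinate $u$ on $I$ and polynomials $A,\tilde A\in\mathrm{Pol}_{K+1}$ and $C\in\mathrm{Pol}_m$ such that*
$$\frac{d\varphi_k}{du}=\frac{u^{k-1}}{A(u)},\qquad\frac{d\tilde\varphi_k}{du}=\frac{u^{k-1}}{\tilde A(u)},\qquad\frac{da}{du}=\frac{C(u)}{A(u)\tilde A(u)},\tag{4.1}$$
$$\mathrm{Pol}_m=\tilde A\,\mathrm{Pol}_{K-1}\oplus A\,\mathrm{Pol}_{K-1}\oplus\mathbb RC.\tag{4.2}$$
*For distinct points of $I$, the polynomial $\Phi=\tilde A\xi-A\eta-C$ is a nonzero multiple of $P=\prod_i(z-u_i)$.*

*Proof.* **Step 1: an orthogonality relation.** Work in any analytic coordinate on $I$, and take $m$ distinct points. Let $Z$ be the invertible matrix with columns $(\varphi',\tilde\varphi')(x_i)$, and put $D_i=\omega^\top\gamma''(x_i)$. The Hessian of (3.1) gives
$$Z^\top\operatorname{diag}(\Lambda'',-\tilde\Lambda'')Z=-\operatorname{diag}(D_1,\dots,D_m).$$
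Thus every $D_i$ is nonzero. Inverting shows that $Z\operatorname{diag}(D_i^{-1})Z^\top$ is block diagonal, that is,
$$\sum_iD_i^{-1}\varphi'(x_i)\tilde\varphi'(x_i)^\top=0.\tag{4.3}$$

**Step 2: a common coordinate.** Let $\mathcal E$ and $\tilde{\mathcal E}$ be the spans of the components of $\varphi'$ and $\tilde\varphi'$. Let $\mathcal H$ be the span of the products of a member of $\mathcal E$ with a member of $\tilde{\mathcal E}$. By (4.3), a member of $\mathcal H$ with $m-1$ distinct zeros vanishes identically.

Choose $2K$ distinct points $r_1,\dots,r_K,s_1,\dots,s_K$ in $I$. Let $(e_k)$ and $(f_k)$ be the bases of $\mathcal E$ and $\tilde{\mathcal E}$ with $e_k(r_j)=f_k(s_j)=\delta_{jk}$. For $k,l\ge2$, the four products $e_1f_1$, $e_kf_1$, $e_1f_l$, $e_kf_l$ share $m-4$ zeros. The members of $\mathcal H$ with these zeros form a space of dimension at most three, so the four products are linearly dependent.

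This gives a bilinear relation between the nonconstant meromorphic functions $e_k/e_1$ and $f_l/f_1$. The relation cannot factor, since one of the two would then be constant. So each is a real Möbius function of the other.

All these ratios are therefore Möbius functions of one function $u$, which we normalize to be finite at the chosen points. Locating the zero and the pole shows that $e_k/e_1$ is a multiple of $\{u-u(r_1)\}/\{u-u(r_k)\}$. Clearing denominators and comparing dimensions, we find that $\mathcal E$ is a fixed function times the polynomials in $u$ of degree less than $K$. The same holds for $\tilde{\mathcal E}$. On a smaller interval, $u$ is an analytic coordinate, and (4.1) holds with analytic functions $A,\tilde A,C$, where $A\tilde A$ has no zeros.

**Step 3: these functions are polynomials.** Let $\mathcal F$ be the right side of (4.2). By Lemma 3.1 the sum is direct, so $\dim\mathcal F=m+1$. The function $\Phi=A\tilde A\,\omega^\top d\gamma/du$ belongs to $\mathcal F$ and satisfies $\Phi(u_i)=0$ and $\Phi'(u_i)=(A\tilde A)(u_i)D_i$. Hence (4.3) reads
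$$\sum_iu_i^k/\Phi'(u_i)=0,\qquad0\le k\le m-2.$$
The solutions of this Vandermonde system are the multiples of $(1/P'(u_i))_i$. So $\Phi'(u_i)=cP'(u_i)$ for all $i$, with $c\ne0$ depending on the tuple.

Fix $u_2,\dots,u_m$ and put $Q=\prod_{i\ge2}(z-u_i)$. By the Chebyshev property, the members of $\mathcal F$ vanishing at these points form a two-dimensional space. Divide it by $Q$ and call the result $\mathcal F_2$. For each $u_1$ different from the fixed points, $g=\Phi/(cQ)\in\mathcal F_2$ satisfies
$$g(u_1)=0,\qquad g'(u_1)=1,\qquad g(u_j)=u_j-u_1\quad(j=2,3).$$
Varying $u_1$ shows that evaluation at $(u_2,u_3)$ maps $\mathcal F_2$ onto $\mathbb R^2$, hence bijectively. Let $g_0,g_1\in\mathcal F_2$ have values $(1,1)$ and $(u_2,u_3)$ there. Then $g=g_1-u_1g_0$.

The condition $g(u_1)=0$ for all $u_1$ gives $g_1=zg_0$. The condition $g'(u_1)=1$ then gives $g_0=1$. Thus $\Phi=cP$. The polynomials $P$ span $\mathrm{Pol}_m$, so $\mathcal F=\mathrm{Pol}_m$. Finally, $A$ and $z^{K-1}A$ both lie in $\mathrm{Pol}_{2K}$, so $A\in\mathrm{Pol}_{K+1}$. The same applies to $\tilde A$. □

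### 4.3 Component Scores

**Proposition 4.3.** *If $K\ge2$ and $p$ has an alias, then $p$ is exceptional.*

*Proof.* **Step 1: a differential equation for $\Lambda$.** A Möbius change of $u$ preserves the conclusions of Lemma 4.2, so assume $\deg A=K+1$. On the algebra $R=\mathbb R[z]/(A)$, define
$$\langle f\rangle=\sum_{A(\zeta)=0}\operatorname{Res}_\zeta(f/A).$$
The pairing $\langle fg\rangle$ is nondegenerate, and $\mathrm{Pol}_{K-1}$ is the orthogonal complement of $1$. We may therefore regard $\varphi$ and $t$ as taking values in $R/\mathbb R1$, with $\xi^\top t=\langle\xi t\rangle$. We use the same letters for lifts to $R$.

The residue theorem gives $\langle\xi/(u-z)\rangle=\xi(u)/A(u)$. So (4.1) says that $d\varphi/du=(u-z)^{-1}$ modulo $\mathbb R1$. The square of a unit of $R$ has a logarithm. After translating $\varphi$, we can thus take $\varphi=\frac12\log(z-u)^2$ on $I$, using a continuous branch. Then $e^\varphi=\sigma(z-u)$ for a fixed $\sigma\in R$ with $\sigma^2=1$. Since $m$ is even, $e^t=P$ in $R$.

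Using (4.2), let $\ell$ be the functional that vanishes on the first two summands and has $\ell(C)=-1$. It descends to $R$, and $\ell(\Phi)=1$. Reducing $\Phi=cP$ modulo $A$ gives
$$\ell(e^t)\{\tilde A\,\nabla\Lambda(t)-C\}=e^t\quad\text{in }R.\tag{4.4}$$
This holds on an open set and does not depend on the lift of $t$. By analyticity, it holds throughout the interior of the domain of $\Lambda$. In particular, $\ell(e^t)\ne0$ there.

**Step 2: extension from $I$ to $\mathcal T$.** Fix distinct $x_2,\dots,x_m\in I$, and let $x_1=x$ range over $\mathcal T$. Since $m-1\ge K$, equation (3.2) applies, and $\Phi$ vanishes at $u_2,\dots,u_m$. Hence $\Phi=\lambda_xQ$, where $Q=\prod_{i\ge2}(z-u_i)$ and $\lambda_x\in\mathrm{Pol}_1$ is $C^1$ in $x$.

By (4.4), $e^{\varphi(x)}$ is a nonzero scalar multiple of $\sigma\lambda_x$. Thus $\lambda_x$ is a unit of $R$. Its root $u(x)$, possibly infinite, extends $u$ to a $C^1$ map on $\mathcal T$ that avoids the roots of $A$. Moreover, $d\varphi=\lambda^{-1}d\lambda$ modulo $\mathbb R1$. Therefore $(u,A)$ generates $\varphi$ on all of $\mathcal T$.

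The greatest common divisor $g$ of $A$ and $\tilde A$ has degree at most one. Otherwise the identity $\tilde A\cdot(A/g)=A\cdot(\tilde A/g)$ would contradict (4.2). This leaves two cases.

**Step 3: no common root.** Now $\tilde A$ is a unit of $R$. The nonzero functionals $f\mapsto\langle f/\tilde A\rangle$ and $\ell$ vanish on the same hyperplane $\tilde A\,\mathrm{Pol}_{K-1}$ of $R$. So $\langle f/\tilde A\rangle=\rho\,\ell(f)$ for some $\rho\ne0$. By (4.4), the derivative of $\Lambda$ in a direction $v$ is $\rho\,\ell(Cv)+\rho\,\ell(e^tv)/\ell(e^t)$. Changing the sign of $\ell$ if necessary, we get
$$\Lambda(t)=\rho\log\ell(e^t)+\text{an affine function of }t.$$
By continuity along segments, this formula and the inequality $\ell(e^t)>0$ hold on the whole domain of $\Lambda$. Thus $\ell(P)>0$ and $L(\sum_i\varphi(x_i))\simeq\ell(P)^\rho$ on $\mathcal T^m$.

Put $H_t(v,v')=\ell(e^tvv')/\ell(e^t)$. Then $H_t(1,1)=1$, and the Hessian of $\Lambda$ is $\rho\{H_t(v,v)-H_t(v,1)^2\}$. It is positive definite on $R/\mathbb R1$. So $H_t$ is positive definite if $\rho>0$, and has signature $(1,K)$ if $\rho<0$. The form $\ell(f^2)$ has the same signature, because $e^t$ is the square of a unit.

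By Lemma 3.3, in a suitable representation, $\varphi$ is as in row 1 if $\rho>0$, and as in one of rows 2–5 if $\rho<0$. Moreover, $F=\Lambda-\rho\log b$ satisfies $F(\sum_i\varphi(x_i))=\sum_ih(x_i)$ for some function $h$. At distinct points of $I$, mixed differentiation gives $\varphi'(x_i)^\top F''\varphi'(x_j)=0$ for $i\le K<j$. Both groups of vectors are bases, so $F$ is affine on an open set. We absorb it into the representation, and obtain $L=b^\rho$ there.

If $\rho<0$, uniqueness of Laplace transforms completes this case. If $\rho>0$, restrict $L$ to a line parallel to the first axis, where it has the form $(c+we^s)^\rho$ with $c,w>0$. The Laplace transform of a positive measure is singular at any finite endpoint of its interval of convergence (Widder 1941, Chapter II, Theorem 5b). This function has no real singularity, so the transform is entire. Hence $\rho$ is an integer, and we have row 1.

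**Step 4: one common root.** Write $A=(z-z_0)A_1$ and $\tilde A=(z-z_0)\tilde A_1$, with $z_0$ real and $A_1,\tilde A_1$ coprime. Now $\ell$ is a multiple of evaluation at $z_0$. Choose the lifts with $t(z_0)=0$. Then (4.4) becomes
$$\tilde A\,\nabla\Lambda(t)=C+ce^t\tag{4.5}$$
with a constant $c\ne0$. Differentiate in a direction $v$ with $v(z_0)=0$, and put $f=\Lambda''v$. We obtain $\tilde Af=ce^tv$, so
$$v^\top\Lambda''v=\langle fv\rangle=c^{-1}\sum_{A_1(\zeta)=0}\operatorname{Res}_\zeta\big(e^{-t}\tilde A_1f^2/A_1\big).$$
This is a positive definite form in $f\in\mathrm{Pol}_{K-1}\cong\mathbb R[z]/(A_1)$, and it is a linear functional of $f^2$. By the block argument in Lemma 3.3, $A_1$ has $K$ distinct real roots.

Let $z_j$ be those roots that differ from $z_0$. Use the coordinates $t_j=t(z_j)$, together with $t_K=t'(z_0)$ if $A_1(z_0)=0$. The residue formula gives $\partial_j\Lambda=\xi(z_j)/A'(z_j)$, and $\partial_K\Lambda=\xi(z_0)/A_1'(z_0)$ for the additional coordinate. Equation (4.5) gives, respectively,
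$$\tilde A(z_j)\xi(z_j)=C(z_j)+ce^{t_j},\qquad\tilde A_1(z_0)\xi(z_0)=C'(z_0)+ct_K.$$
The coefficients on the left are nonzero by coprimality. Up to an affine function, $\Lambda$ is therefore $\sum_jw_je^{t_j}$, plus $wt_K^2/2$ if $A_1(z_0)=0$. Strict convexity makes the coefficients positive.

Up to constants, the matching coordinates of $\varphi$ are $\log|(u-z_j)/(u-z_0)|$ and $1/(z_0-u)$. Taking a suitable multiple of $1/(z_0-u)$ as the new $u$ gives row 6 or row 7. □

## 5 Results Related to Identifiability

### 5.1 Main Result

**Theorem 5.1.** *Under (R1)–(R3), the joint density of $2K$ observations determines the law of $p$ among random densities of rank at most $K$ if and only if $p$ is not exceptional. An exceptional $p$ has a continuum of aliases, lying in pairwise different exponential families.*

*Proof.* Propositions 4.1 and 4.3 show that a random density with an alias is exceptional. For the converse we use two classical devices, Sylvester's apolarity for binary forms and the perturbation of a quadrature rule.

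*Rows 1–5.* Take $(u,A,\ell)$ from the converse part of Lemma 3.3, with $u$ finite. The requirement that $\ell$ vanish on $A_*\mathrm{Pol}_{K-1}$ imposes $K$ linear conditions on $A_*\in\mathrm{Pol}_{K+1}$. This space has dimension $K+2$, so there is a solution $A_*$ that is not a multiple of $A$.

For small $\varepsilon$, the polynomial $A_\varepsilon=A+\varepsilon A_*$ has no zero on the compact set $u(\mathcal T)$. Apply Lemma 3.3 to $(u,A_\varepsilon,\ell)$. The form $H$ is unchanged, so row 1 leads to row 1, and rows 2–5 lead to one of rows 2–5. We obtain $\varphi_\varepsilon$ and $b_\varepsilon$ with
$$b\Big(\sum_i\varphi(x_i)\Big)\simeq\ell(P)\simeq b_\varepsilon\Big(\sum_i\varphi_\varepsilon(x_i)\Big).$$
Raising this to the power $\rho$ writes $q$ in the form (2.1), with statistics $\varphi_\varepsilon$ and Laplace transform $b_\varepsilon^\rho$. By Section 2.1, this defines a random density of rank $K$ with the same $q$. Different values of $\varepsilon$ give nonproportional polynomials $A_\varepsilon$.

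*Rows 6 and 7.* Translate $u$ so that it takes the value $0$, and put $\beta_j=-1/z_j$. Then $1+\beta_ju>0$ on $\mathcal T$. In row 7, also put $\beta_K=0$. The function
$$F(\beta)=\beta^{-2}\Big\{\prod_i(1+\beta u_i)-1-\beta\sum_iu_i\Big\}$$
is a polynomial in $\beta$ of degree at most $2K-2$, with $F(0)=\sum_{i<j}u_iu_j$. The two rows give precisely the densities
$$q\simeq\exp\sum_{j=1}^Ks_jF(\beta_j),\qquad s_j>0.\tag{5.1}$$
The exponent depends on $(s_j,\beta_j)_j$ only through the moments $\sum_js_j\beta_j^k$ with $k\le2K-2$.

The map from $(s_j,\beta_j)_j$ to the moments of orders $0,\dots,2K-1$ is a local diffeomorphism, because its Jacobian is a confluent Vandermonde matrix with rescaled columns. Perturb the last moment and keep the others fixed. The masses stay positive, the atoms stay distinct, and $1+\beta_ju$ stays positive. So (5.1) again represents $q$ by a random density of row 6 or 7.

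The atoms and the first $K$ moments determine the masses. Different perturbations therefore have different sets of atoms, and nonproportional generating polynomials $\prod_j(1+\beta_jz)$.

*The families are distinct.* If $(u,A)$ and $(u,\tilde A)$ give the same space (3.3), then multiplication by $A/\tilde A$ preserves $\mathrm{Pol}_{K-1}$, so $A/\tilde A$ is constant. The random densities constructed above thus have pairwise different spaces $\operatorname{span}\{1,\varphi_1,\dots,\varphi_K\}$. By (R2), this space is determined by the law, so their laws differ. □

**Corollary 5.2.** *Assume (R1)–(R3).*

*(i) For $K=1$, pairs identify $p$ if and only if the variance function of $\nu$ is not a polynomial of degree at most two.*

*(ii) If $\theta$ is bounded, then $2K$ observations identify $p$ unless it belongs to row 1. In that case $p$ takes exactly $\binom{\rho+K}{K}$ values.*

*(iii) If $\theta$ is Gaussian, or if $K\ge3$ and $\theta$ has a Lebesgue density, then $2K$ observations identify $p$.*

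*Proof.* Part (i) combines Theorem 5.1 with Morris's theorem. The measures $\Pi$ and $\nu$ are equivalent, and $\nu$ has unbounded support in rows 2–7, which gives (ii).

For (iii), a term $w_je^{t_j}$ in the table makes the $j$th score integer-valued. The only absolutely continuous entries are thus row 5 with $K=2$, and rows 3, 4, and 7 with $K=1$. This settles $K\ge3$.

Now let $\Pi$ be Gaussian. Since $B$ is Lipschitz, $L$ is finite everywhere, which excludes rows 3, 4, and 5. In row 7 with $K=1$, both $\Pi$ and $e^{-2B}\Pi$ would have Gaussian shape, so $B$ would be a polynomial of degree at most two. This is impossible for a strictly convex Lipschitz function. □

### 5.2 Training with Bounded Sample Sizes

Let $\mathcal K$ be the set of $C^1$ functions $f$ on $\mathcal T$ with $\int f=0$, $\|f'\|_\infty\le M$, and $f'$ Lipschitz with constant $M$. Condition (A1) of Qiu, Dai, and Zhu (2022) places $\psi p$ in $\mathcal K$ for a suitable $M$. Let $\mathcal C$ be the set of laws on $\mathcal K$ whose covariance has rank at most $K$. For $F\in\mathcal C$, let $Q_F$ be the resulting law of $2K$ observations.

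Take $2K$ observations from each of $n$ independent subpopulations, and let $\mathbb Q_n$ be the empirical law of these $n$ vectors. Let $\hat F_n$ minimize $d(Q_F,\mathbb Q_n)$ over $\mathcal C$, where $d$ is the bounded Lipschitz metric.

**Corollary 5.3.** *Suppose that $p$ has rank $K$, is not in row 1, and satisfies $\psi p\in\mathcal K$ almost surely. Then, almost surely as $n\to\infty$, $\hat F_n$ converges weakly to the law $F_0$ of $\psi p$. Its mean and covariance functions converge uniformly to those of $\psi p$.*

*Proof.* The set $\mathcal K$ is compact in $C^1$. The rank constraint is the vanishing of all minors of order $K+1$ of the covariance function, so $\mathcal C$ is weakly compact. The map $F\mapsto Q_F$ is continuous. Hence a minimizer exists, and
$$d(Q_{\hat F_n},Q_{F_0})\le2d(\mathbb Q_n,Q_{F_0})\to0\quad\text{almost surely}.$$
Every limit point $F$ of $\hat F_n$ therefore has $Q_F=Q_{F_0}$, and Corollary 5.2(ii) gives $F=F_0$. The means and covariances converge pointwise, and uniformly by equicontinuity. □
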